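# POINTWISE LIMIT LAWS FOR THE MAXIMUM LIKELIHOOD ESTIMATOR IN THE MULTIVARIATE CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

We observe $Y_k=X_k+\sigma\varepsilon_k$, $k=1,\dots,n$, in $\mathbb R^d$. The $X_k$'s have an unknown density $g$, the errors are standard Gaussian and $\sigma$ is known. We study the nonparametric maximum likelihood estimator of the density of the observations and of its derivatives at a point. Let $g$ be bounded and decay at most polynomially. Then, in every dimension, this estimator equals a spherical sine kernel estimator up to a nonrandom shift and a negligible remainder, and so it is asymptotically normal around a nonrandom centre. Under a further regularity condition of Student type, the shift is negligible at every point if $d\le2$, and at most points if $d=3$ and $\sigma$ is fixed. It is negligible at every point, in any dimension, if $\sigma=O((\log n)^{2-d})$ and $n\sigma^d$ grows like a power of $n$. In these cases we obtain confidence regions for the posterior mean. For fixed $\sigma$ and $d\ge3$, we do not settle whether the shift is negligible at a prescribed point.

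Key words: convolution model, nonparametric maximum likelihood, linear functionals, empirical Bayes, asymptotic normality, local minimax risk.

2020 Mathematics Subject Classification: 62G05, 62G07, 62G20, 62C12.

## 1. Introduction

Let

$$Y_k=X_k+\sigma\varepsilon_k,\qquad k=1,\dots,n,$$

where all the $X_k$'s and $\varepsilon_k$'s are independent vectors of $\mathbb R^d$, the former with density $g$ and the latter with the standard Gaussian density $\phi$. The known level $\sigma\in(0,1]$ may be fixed or depend on $n$. We assume throughout that $n\sigma^d\ge n^{c_0}$ for some $c_0>0$ and all large $n$. Put $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$ and

$$\Gamma_f(y)=\int f(x)\phi_\sigma(y-x)g(x)\,dx,\qquad h=\Gamma_1 .$$

Thus $h$ is the density of the observations and $\Gamma_f(y)/h(y)=\mathbb E(f(X)\mid Y=y)$.

These conditional expectations are what one needs in errors-in-variables regression (Taupin [18]) and in empirical Bayes estimation. Matias and Taupin [13] estimate them by plugging in a deconvolution kernel estimator of $g$. That estimator is not a probability density, so the result is not a conditional expectation under any law. The usual alternative is to plug in the maximum likelihood estimator, which is a probability measure and has no tuning parameter. We ask how it behaves at a point, and whether it is as accurate as the kernel estimator. Our concern is the case $d\ge2$, although the proofs also cover $d=1$.

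**The estimators.** Let $\widehat G_n$ maximize $\sum_k\log(\phi_\sigma*G)(Y_k)$ over all probability measures $G$ on $\mathbb R^d$ (Kiefer and Wolfowitz [10]). A maximizer exists [12] but need not be unique when $d\ge2$ [17]. Our results hold for any measurable choice. We write $\widehat\Gamma_{f,n}$ and $\widehat h_n$ for the plug-in estimators.

Denote by $u^\star(t)=\int e^{it\cdot x}u(x)\,dx$ the Fourier transform. The spherical sine kernel $S$ is defined by $S^\star=\mathbf 1_{|t|\le1}$, and the kernel estimator is

$$\widetilde h_n(y)=\frac{C_n^d}{n}\sum_{k=1}^nS\big(C_n(y-Y_k)\big),\qquad C_n=\sigma^{-1}\sqrt{\log(n\sigma^d)} .$$

For $d=\sigma=1$ this is the estimator of [13]. We use two conditions on $g$, in which $A$ is a positive constant.

**[G1]** For all $x$, $\ A^{-1}(1+|x|)^{-A}\le g(x)\le A$.

**[G2]** The density $g$ is of class $C^2$, with $|\nabla g(x)|\le A\,g(x)/(1+|x|)$ and $\|\nabla^2g(x)\|\le A\,g(x)$.

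Both hold for multivariate Student densities. They also hold for every mixture of a compactly supported $C^2$ density with a Student density of positive weight. No moment is required.

**Previous results.** For $d=\sigma=1$ and a polynomial $f$ of degree $\ell$, the pointwise minimax rate for $\Gamma_f$ found in [13, 18] is $(\log n)^{(2\ell+1)/4}/\sqrt n$. The upper bound carries the constant $\{h(y)/(\pi(2\ell+1))\}^{1/2}$.

Most of the theory of $\widehat h_n$ concerns integrated losses. See Ghosal and van der Vaart [5], Zhang [21], Jiang and Zhang [9] and Chen and Wu [2] on the line, and [7, 16, 17, 20] in higher dimensions. The preprint [23] studies local accuracy on intervals by cutting off at a polylogarithmic scale, and our Proposition 5.1 is in the same spirit.

Less is known about limit laws. Lambert and Tierney [11] showed that, in certain Poisson mixtures, the fitted probabilities are asymptotically equivalent to the empirical ones. Zhang and Volgushev [22, Remark 2.5] record the Gaussian analogue as an open question, and find the limit of the likelihood ratio when the mixing law is finitely supported. A central limit theorem for the maximized log-likelihood is given in [6]. The confidence intervals of Ignatiadis and Wager [8] rest on other constructions. We know of no pointwise limit law for $\widehat h_n$ in dimension $d\ge2$.

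**Results.** We show that the random part of $\widehat h_n(y)$ is that of $\widetilde h_n(y)$, in every dimension. Maximum likelihood thus selects both the sine kernel and the cut-off $C_n$ by itself. We then bound the remaining nonrandom shift. For example, let $d=2$ and $\sigma=1$, and assume [G1] and [G2]. The posterior mean $m(y)=\mathbb E(X\mid Y=y)$ and its plug-in estimator then satisfy, for every $y$,

$$\frac{4\sqrt{\pi n\,\widehat h_n(y)}}{\log n}\,\big(\widehat m_n(y)-m(y)\big)\ \Rightarrow\ \mathcal N(0,I_2).$$

We also prove that the limiting variances for $h$ and its derivatives are optimal in the local minimax sense, provided that $1/\sigma$ is at most a power of $\log n$.

The estimator reproduces the data at frequencies below $C_n$ and has almost nothing above $C_n$. Its nonlinear behaviour is confined to a thin spherical shell. When $d\ge2$ this shell contains many waves, which could add up coherently at the point $y$. We control their fluctuations by the Gaussian Poincaré inequality, and their mean by comparing the problem with its small translates.

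Two devices are borrowed from mathematical physics. Localization by exponential weights goes back to Combes and Thomas [3]. The cancellation of first-order terms between opposite translations is that of the Mermin–Wagner argument, see Pfister [14].

Section 2 collects two elementary facts. The limit laws are stated in Section 3 and the lower bound in Section 4. They are proved in Sections 5 and 6, and two technical lemmas are proved in Section 7.

## 2. Some Properties of the Estimator

**Lemma 2.1** (Lindsay [12]). *For all $x$ in $\mathbb R^d$,*

$$\frac1n\sum_{k=1}^n\frac{\phi_\sigma(Y_k-x)}{\widehat h_n(Y_k)}\le1,$$

*with equality $\widehat G_n$-almost everywhere.*

The inequality comes from differentiating the likelihood along $(1-t)\widehat G_n+t\delta_x$. Equality holds because the left side has $\widehat G_n$-integral one.

**Lemma 2.2.** *Let $\sigma=1$. If $f$ is a polynomial of degree $\ell$ with leading homogeneous part $Q$, then $\Gamma_f-Q(\nabla)h$ is a combination, with polynomial coefficients, of derivatives of $h$ of order less than $\ell$. The same formula links $\widehat\Gamma_{f,n}$ and $\widehat h_n$. Moreover, for all $a\in\mathbb R^d$,*

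$$e^{a\cdot x}\phi(y-x)=e^{a\cdot y+|a|^2/2}\,\phi(y+a-x). \tag{1}$$

The first claim follows by iterating $x_j\phi(y-x)=(y_j+\partial/\partial y_j)\phi(y-x)$, and (1) by completing the square. For $d=1$ both appear in [13].

## 3. Pointwise Estimation: Limit Laws

Fix a nonzero real homogeneous polynomial $Q$ of degree $\ell\ge0$, and set

$$D=Q(\nabla),\qquad c_Q=(2\pi)^{-d}\int_{|t|\le1}Q(t)^2dt,\qquad s_n(y)^2=\frac{c_Q\,h(y)\,C_n^{d+2\ell}}{n}.$$

**Theorem 3.1.** *Let $d\ge1$ and assume* [G1]. *For every $y$ there are nonrandom numbers $b_n(y)$ such that*

$$D\widehat h_n(y)-Dh(y)=D\widetilde h_n(y)-\mathbb E\,D\widetilde h_n(y)+b_n(y)+o_P(s_n(y))$$

*and*

$$\frac{D\widehat h_n(y)-Dh(y)-b_n(y)}{s_n(y)}\Rightarrow\mathcal N(0,1).$$

The next theorem removes the shift. Let $\pi_n(y)$ be the Kolmogorov distance between $\mathcal N(0,1)$ and the law of $\{D\widehat h_n(y)-Dh(y)\}/s_n(y)$.

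**Theorem 3.2.** *Assume* [G1].

(i) *Assume* [G2] *and $\sigma=O((\log n)^{2-d})$. (The latter is no restriction if $d\le2$.) Then $b_n(y)=o(s_n(y))$ and $\pi_n(y)\to0$ for every $y$.*

(ii) *Assume* [G2], *$d=3$ and $\sigma=1$. Then $\int\pi_n(y)h(y)\,dy\to0$.*

(iii) *Let $d$ be arbitrary and $\sigma=1$. Then the Lebesgue mean of $\pi_n$ over the ball $\{|y|\le\sqrt{\log n}\}$ tends to zero.*

**Remark 1.** Any fixed $\sigma$ reduces to $\sigma=1$ by a change of scale. The proofs of Theorems 3.1 and 3.2(i) allow $g$ to depend on $n$, with $A$ fixed. If $\sigma(\log n)^4\to0$, they use only that $g$ is bounded, and is positive and $C^2$ near $y$. Gaussian and compactly supported densities are then covered.

**Remark 2.** For $\sigma=1$, the Cauchy–Schwarz inequality on the Fourier side gives $\mathbb E\,D\widetilde h_n(y)-Dh(y)=O(\|g\|_2\,s_n(y)/C_n)$. Hence, for $d\le2$ and under [G1] and [G2], $D\widehat h_n(y)-D\widetilde h_n(y)=o_P(s_n(y))$.

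**Corollary 3.1.** *Let $\kappa_d=(2\pi)^{-d}\int_{|t|\le1}t_1^2\,dt$. Under the assumptions of Theorem* 3.2(i), *for every $y$,*

$$\sigma^{-2}\bigg(\frac{n\,\widehat h_n(y)}{\kappa_d\,C_n^{d+2}}\bigg)^{1/2}\big(\widehat m_n(y)-m(y)\big)\Rightarrow\mathcal N(0,I_d).$$

*If in addition $\sigma=1$ and $f$ is a polynomial with leading homogeneous part $Q$, then*

$$\{\widehat\Gamma_{f,n}(y)-\Gamma_f(y)\}/s_n(y)\Rightarrow\mathcal N(0,1).$$

*Under the assumptions of Theorem* 3.2(ii), *both limits hold with $y$ replaced by a new independent observation $Y_0$.*

When $\sigma\to0$, the data need not come from the convolution model at all. The estimator $\widehat h_n$ is then the convolution sieve estimator of Geman and Hwang [4].

**Theorem 3.3.** *Let $d\ge1$ and let $Y_1,\dots,Y_n$ be i.i.d. with a bounded density $p$. Assume that $p(y)>0$ and that $|p(x)-\Pi(x)|\le A|x-y|^\beta$ near $y$, for a polynomial $\Pi$ and some $\beta>0$. Compute $\widehat h_n$ with $\sigma=n^{-a}$, where $1/(2\beta+d)<a<1/d$. Then, with $c_1$ the constant $c_Q$ for $Q\equiv1$,*

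$$\sqrt{n/C_n^d}\,\big(\widehat h_n(y)-p(y)\big)\Rightarrow\mathcal N\big(0,c_1p(y)\big).$$

## 4. Lower Bounds

Let $g$ satisfy [G1] and [G2], and let $0<\epsilon<1$. Denote by $\mathcal U_\epsilon$ the set of densities $g'$ that satisfy $|g'-g|\le\epsilon g$, and [G2] with the constant $A+1$. Primes refer to quantities computed under $g'$. Let $W\ge0$ be a bounded, continuous and even loss function, nondecreasing on $\mathbb R_+$.

**Theorem 4.1.** *Let $d\ge1$ and let $1/\sigma$ be bounded by a power of $\log n$. For every $y$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat\theta_n}\ \sup_{g'\in\mathcal U_\epsilon}\mathbb E'\,W\bigg(\frac{\widehat\theta_n-Dh'(y)}{s_n'(y)}\bigg)\ \ge\ \mathbb E\,W(\mathcal N(0,1)),$$

*the infimum being over all estimators. If also $\sigma=O((\log n)^{2-d})$, then the supremum for $\widehat\theta_n=D\widehat h_n(y)$ converges to the right side.*

## 5. Proofs of the Limit Laws

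### 5.1. Rescaling and notation

Put $\nu=n\sigma^d$ and $N=\log\nu$. Replace $Y_k$ by $(Y_k-y)/\sigma$, and replace the functions $g,h,\widehat h_n$ by $g(y+\sigma\,\cdot)$, $h(y+\sigma\,\cdot)$, $\widehat h_n(y+\sigma\,\cdot)$. Then $h=\phi*g$ and $\widehat h=\phi*\widehat G$, where $\widehat G$ has mass $\sigma^{-d}$. The random measure $P^\circ=\nu^{-1}\sum_k\delta_{Y_k}$ has mean density $p=h$. The cut-off $C_n$ becomes $\sqrt N$, and $s_n^2$ becomes

$$s(z)^2=c_Q\,h(z)\,N^{d/2+\ell}/\nu .$$

Below, $n$ is large and $c,C$ are positive constants. The letter $L$ denotes a nonrandom factor bounded by a power of $N$. The symbols $N^{-\infty}$ and $\nu^{-\infty}$ denote nonrandom bounds smaller than every power of $1/N$ and of $1/\nu$ respectively. All of these may change from line to line. We write $B(t)$ for the centred ball of radius $t$, and $H^r$ for the Sobolev space of order $r=d+1$.

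We use [G1] only through

$$p,g\le C,\qquad g\ge1/L\ \text{ on }B(4N^4),\qquad|p-h|\le\nu^{-1/2-c}\ \text{ on }B(3N^4), \tag{2}$$

and [G2] only through

$$|\nabla\log g(z)|\le C\min\{\sigma,(1+|z|)^{-1}\},\qquad\|\nabla^2\log g(z)\|\le C\sigma\qquad\text{on }B(N). \tag{3}$$

Allowing $p\ne h$ in (2) will give Theorem 3.3. Only Section 5.6 needs (3).

To remove the constraint on the total mass, let $Z$ be an independent standard normal variable, and multiply $P^\circ$, $\widehat G$ and $\widehat h$ by $1+Z/\sqrt n$. This factor lies in $[1/2,2]$ with probability tending to one. We call the first product $P$, keep the other two names, and undo this change in Section 5.5. Identifying densities with measures, set

$$u=\widehat h-h,\qquad\xi=P-h,\qquad\rho=\frac P{\widehat h}-1=\frac{\xi-u}{\widehat h},\qquad\Delta=-\phi*\rho .$$

Lemma 2.1 gives

$$0\le\Delta\le1,\qquad\Delta=0\quad\widehat G\text{-a.e.},\qquad\int dP/\widehat h\le n/\phi(0)\le\nu^C. \tag{4}$$

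The last bound follows from $\Delta(Y_k)\ge0$.

We shall compare $u$ with the solution of a periodic problem. Put

$$\delta=\frac1{15d},\qquad T=N^{1/2+3\delta},\qquad\mathbb T=\mathbb R^d/T\mathbb Z^d,$$

so that $T^d=N^{d/2+1/5}$. Objects on $\mathbb T$ are also regarded as periodic objects on $\mathbb R^d$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $B(1/4)$ and to zero outside $B(1/3)$. Define a periodic function $g_0$ by

$$\log g_0(z)=\chi(z/T)\log g(z)+\{1-\chi(z/T)\}\log g(0),\qquad z\in[-T/2,T/2]^d,$$

and let $h_0=\phi*g_0$. Then $1/L\le g_0,h_0\le C$, and $g_0=g$ on $B(T/4)$. On $B(T/8)$, the difference $h-h_0$ and its derivatives are $\nu^{-\infty}$. Splitting the convolution at distance $\log N$ shows that $|\nabla\log h_0|\le2\log N$.

The next two lemmas are proved in Section 7. For $\lambda>0$ let

$$\Omega(z)=\sum_e e^{\lambda e\cdot z},$$

where $e$ runs over the $2d$ signed coordinate vectors.

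**Lemma 5.1.** *Let $N^{-2}\le\lambda\le N^{-1/2-2\delta}$. Let $\mu$ be a signed measure with $\sup_x|\mu|(x+B(1))\le\nu^C$. Let $1/L\le q\le L$, with $\log q$ Lipschitz of constant $C\sqrt N$. Put*

$$v=\phi*\mu,\qquad U=\phi*(\mu/\Omega),\qquad\mathcal E^2=\int\Omega\,U^2/q .$$

*Then, for every fixed multi-index $\alpha$,*

$$\int\frac{vU}q\ge\frac{\mathcal E^2}2-\nu^{-\infty},\qquad\Omega^{1/2}|\partial^\alpha U|+\Omega^{-1/2}|\partial^\alpha v|\le L\,\mathcal E+\nu^{-\infty}.$$

**Lemma 5.2.** *On an extension of the probability space there is a white noise $\zeta$ on $\mathbb T$ with the following property. Put $\xi_0=(h_0/\nu)^{1/2}\zeta$. With probability tending to one, $P(B(3N^4))\le L$ and*

$$|\xi(F)|\le L\nu^{-1/2}\|F\|_{H^r}\qquad\text{for all $F$ supported in }B(3N^4), \tag{5}$$

$$|\xi(F)-\xi_0(F)|\le N^{-\infty}\nu^{-1/2}\|F\|_{H^r}\qquad\text{for all $F$ supported in }B(T/8). \tag{6}$$

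### 5.2. A local bound

**Proposition 5.1.** *With probability tending to one, $1/L\le\widehat h\le L$ on $B(2N^4)$, and*

$$\sup_{B(2N^2)}|\partial^\alpha u|\le L\nu^{-1/2},\qquad\int_{B(2N^2)}\Delta\le L/\nu .$$

*Proof.* We work on the event of Lemma 5.2. Integrate the identity $\phi*(P/\widehat h)=1$ over $B(2N^4+N)$ with respect to $\widehat G$. By (4),

$$\widehat G\big(B(2N^4+N)\big)\le P(B(3N^4))+\nu^{-\infty}\le L .$$

So $\widehat h$ and its derivatives are at most $L$ on $B(2N^4)$.

Jensen's inequality, applied to $e^{|x-z|^2/2}$ under the law $\phi(z-x)\widehat G(dx)/\widehat h(z)$, gives

$$|\nabla\log\widehat h|^2\le2\log\big(\widehat G(\mathbb R^d)/\widehat h\big). \tag{7}$$

In particular, the square root of the right side is 1-Lipschitz. Let $x\in B(2N^4)$. By (5) applied to a bump function, $P(x+B(N^{-1/2}))\ge1/L$. Since $\Delta(x)\ge0$, it follows that $\widehat h\ge1/L$ at some point of this small ball. Then (7) gives $\widehat h(x)\ge1/L$.

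Let $q$ be $\widehat h$ truncated at these lower and upper bounds. By (7) it is admissible in Lemma 5.1, which we apply with $\lambda=N^{-2}$ and $\mu=\widehat G-g$. By (4),

$$\int\Delta g/\Omega=-\int(\Delta/\Omega)\,d\mu=\rho(U).$$

Since $|U|\le\nu^C/\Omega$, the complement of $B(N^4)$ contributes $\nu^{-\infty}$ to $\rho(U)$ and to $\int uU/q$. Let $\chi_1$ be a smooth cutoff between $B(N^4)$ and $B(2N^4)$. Then

$$\int\Delta g/\Omega+\int uU/q\le\xi(\chi_1U/\widehat h)+\nu^{-\infty}.$$

By Lemma 5.1 and (5),

$$\int\Delta g/\Omega+\mathcal E^2/2\le L\nu^{-1/2}\mathcal E+\nu^{-\infty}.$$

Both terms on the left are nonnegative, so both are at most $L/\nu$. As $\Omega\le C$ on $B(2N^2)$, the result follows from Lemma 5.1 and (2). □

### 5.3. The periodic Gaussian problem

Let $\|v\|^2=\int_{\mathbb T}v^2/h_0$, with scalar product $\langle\cdot,\cdot\rangle$. Let $\widehat G_0$ minimize

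$$\|v\|^2-2\xi_0(v/h_0),\qquad v=\phi*(G-g_0),$$

over all finite positive measures $G$ on $\mathbb T$. The criterion is weakly continuous and tends to infinity with the mass of $G$, so a minimizer exists. The function $u_0=\phi*(\widehat G_0-g_0)$ is unique by strict convexity. Put

$$\rho_0=(\xi_0-u_0)/h_0,\qquad\Delta_0=-\phi*\rho_0,\qquad b=\mathbb E\,u_0 .$$

The optimality conditions are

$$\Delta_0\ge0,\qquad\Delta_0=0\quad\widehat G_0\text{-a.e.} \tag{8}$$

Let $V_\pm$ be the spaces of real trigonometric polynomials with frequencies $t\in(2\pi/T)\mathbb Z^d$ such that $|t|^2\le N\pm\log^2N$. Let $u^{\rm hi}$ be the part of the Fourier series of $u_0$ with frequencies outside those of $V_+$. Put

$$R=1+\|\zeta\|_{H^{-r}(\mathbb T)},\qquad M=N^{d-4/5}\log^2N .$$

Every moment of $R$ is at most $L$.

**Lemma 5.3.**

(a) *We have $\|u_0\|\le LR\nu^{-1/2}$, $\ \int_{\mathbb T}\Delta_0\le LR^2/\nu$ and $|\rho_0(F)|\le LR\nu^{-1/2}\|F\|_{H^r(\mathbb T)}$.*

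(b) *We have $|\partial^\alpha u^{\rm hi}|\le N^{-\infty}R\nu^{-1/2}$. For $|t|\le\sqrt N-2\log N$, the Fourier coefficients satisfy $|u_0^\star(t)-\xi_0^\star(t)|\le N^{-\infty}R^2\nu^{-1/2}$.*

(c) *For every nonrandom $F\in\mathbb L_2(\mathbb T)$, $\ \operatorname{Var}\int_{\mathbb T}Fu_0\le\operatorname{Var}\xi_0(F)$.*

(d) *We have $\mathbb E\int_{\mathbb T}\Delta_0g_0+\|b\|^2\le CM/\nu$.*

*Proof.* The mass of $\widehat G_0$ equals $\int_{\mathbb T}(g_0+u_0)$. Hence $|u_0^\star(t)|\le L(1+\|u_0\|)e^{-|t|^2/2}$, which gives

$$|\partial^\alpha u^{\rm hi}|\le N^{-\infty}\nu^{-1/2}(1+\|u_0\|),\qquad\|u_0\|_{H^r}\le L(\|u_0\|+\nu^{-1/2}).$$

By (8),

$$0\le\int_{\mathbb T}\Delta_0g_0=\rho_0(u_0)\le LR\nu^{-1/2}\|u_0\|_{H^r}-\|u_0\|^2 .$$

This proves (a) and the first part of (b).

Since $\Delta_0\ge0$, we have

$$|\rho_0^\star(t)|\le e^{|t|^2/2}\int_{\mathbb T}\Delta_0\le N^{-\infty}R^2\nu^{-1/2}\qquad\text{if }|t|^2\le N-\log^2N . \tag{9}$$

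Now $\xi_0-u_0=h_0\rho_0$ and $|h_0^\star(t)|\le Le^{-|t|^2/2}$. Convolve the two sequences of coefficients, using (9) at the frequencies of $V_-$ and (a) elsewhere. This gives the rest of (b).

For (c), let primes refer to the noise $\zeta+a$, with $a\in\mathbb L_2(\mathbb T)$. By (8),

$$(\rho_0'-\rho_0)(u_0'-u_0)=\int\Delta_0'\,d\widehat G_0+\int\Delta_0\,d\widehat G_0'\ge0 .$$

This means that $\|u_0'-u_0\|\le\nu^{-1/2}\|a\|_2$. So $\int Fu_0$ is Lipschitz in Cameron–Martin directions, with constant $(\nu^{-1}\int F^2h_0)^{1/2}$. The Gaussian Poincaré inequality [1, Chapter 5] bounds its variance by the square of this constant.

For (d), write $u_0=u^{\rm lo}+u^{\rm mid}+u^{\rm hi}$, where $u^{\rm lo}\in V_-$ and $u^{\rm mid}$ lies in the $\langle\cdot,\cdot\rangle$-orthogonal complement of $V_-$ in $V_+$. The frequency shell between $V_-$ and $V_+$ has thickness of order $N^{-1/2}\log^2N$, which exceeds the lattice spacing. The complement therefore has dimension at most $CT^dN^{d/2-1}\log^2N=CM$.

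By (a), (b) and (9), the three quantities $\rho_0(u^{\rm lo})$, $\rho_0(u^{\rm hi})$ and $\langle u^{\rm hi},u^{\rm mid}\rangle$ are at most $N^{-\infty}R^3/\nu$ in modulus. Therefore

$$\int_{\mathbb T}\Delta_0g_0=\rho_0(u_0)\le\nu^{-1/2}J\|u^{\rm mid}\|-\|u^{\rm mid}\|^2+N^{-\infty}R^3/\nu,$$

where $J^2$ is chi-squared with at most $CM$ degrees of freedom. It follows that $\mathbb E\int_{\mathbb T}\Delta_0g_0+\mathbb E\|u^{\rm mid}\|^2\le CM/\nu$.

Finally, $\mathbb E\rho_0=-b/h_0$. Decomposing $b$ in the same way gives

$$\|b\|^2=-\mathbb E\rho_0(b)\le\langle b,\mathbb E\,u^{\rm mid}\rangle+N^{-\infty}/\nu,$$

which completes (d). □

For an even real $\psi\in C_c^\infty(\mathbb R^d)$, define $K_\psi$ by $K_\psi^\star=\psi(\cdot/\sqrt N)$. Outside $B(N^{-1/4})$ we have $|DK_\psi(z)|\le N^{-\infty}(1+|z|)^{-d-1}$. Over distances $N^{-1/4}$, the function $h_0$ varies by a factor $1+o(1)$. Hence, uniformly in $z$,

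$$\operatorname{Var}\,(DK_\psi*\xi_0)(z)=\frac{h_0(z)N^{d/2+\ell}}\nu\Big\{(2\pi)^{-d}\int Q^2\psi^2+o(1)\Big\}. \tag{10}$$

Minkowski's inequality gives $\|DK_\psi*v\|\le CN^{\ell/2}\|v\|$ in the same way. Take $\psi=1$ on $B(2)$, so that $K_\psi*v=v$ on $V_+$. With the Cauchy–Schwarz inequality and Lemma 5.3(b, c), we obtain

$$v(z)^2\le CN^{d/2}h_0(z)\|v\|^2\quad(v\in V_+),\qquad\operatorname{Var}u_0(z)\le CN^{d/2}h_0(z)/\nu, \tag{11}$$

$$\|Db\|\le CN^{\ell/2}\|b\|+N^{-\infty}\nu^{-1/2}. \tag{12}$$

### 5.4. Comparison of the two problems

**Proposition 5.2.** *With probability tending to one, $\sup_{B(\sqrt N)}|Du-Du_0|\le N^{-\infty}\nu^{-1/2}$.*

*Proof.* We work on the events of Lemma 5.2 and Proposition 5.1, and where $R\le L$. Apply Lemma 5.1 with

$$\lambda=N^{-1/2-2\delta},\qquad q=h_0,\qquad\mu=(\widehat G-g)-(\widehat G_0-g_0),$$

so that $v=u-u_0$. Now $\Omega^{-1/2}\le N^{-\infty}$ outside $B(T/16)$. Outside $B(N^2)$, both this function and its integral are $\nu^{-\infty}$.

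By (4) and (8), $\int(\Delta-\Delta_0)\,\Omega^{-1}d(\widehat G-\widehat G_0)\le0$. As $g=g_0$ on $B(T/4)$, the bounds on $\int\Delta$ and $\int\Delta_0$ give

$$(\rho-\rho_0)(U)=-\int\frac{\Delta-\Delta_0}\Omega\,d\mu\ \ge\ -\int\frac{(\Delta+\Delta_0)|g-g_0|}\Omega\ \ge\ -\frac{N^{-\infty}}\nu . \tag{13}$$

We first need a crude bound on $U$. By Proposition 5.1 and Lemma 5.3(a), $\int v^2/(\Omega q)\le L/\nu$. Lemma 5.1 and the Cauchy–Schwarz inequality then give $\mathcal E\le L\nu^{-1/2}$, and so

$$|\partial^\alpha U|\le L\nu^{-1/2}\Omega^{-1/2}.$$

With a smooth partition of unity, write $U=U_1+U_2+U_3$. Here $U_1$ is supported in $B(T/8)$, $U_2$ in $B(2N^2)\setminus B(T/16)$, and $U_3$ outside $B(N^2)$. Consider the three quantities $\rho(U)$, $\rho_0(U)$ and $\int vU/h_0$. The part $U_3$ contributes $\nu^{-\infty}$ to each. The part $U_2$ contributes $N^{-\infty}/\nu$ to each, by (5), Proposition 5.1 and Lemma 5.3(a).

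It remains to treat

$$\rho(U_1)=\xi(U_1/\widehat h)-\int uU_1/\widehat h .$$

Replacing $\widehat h$ by $h_0$ costs at most $L\nu^{-3/2}$. Replacing $\xi$ by $\xi_0$ then costs $N^{-\infty}/\nu$, by (6). Altogether,

$$\Big|(\rho-\rho_0)(U)+\int vU/h_0\Big|\le N^{-\infty}/\nu .$$

With (13) and Lemma 5.1, this yields $\mathcal E^2\le N^{-\infty}/\nu$. Since $\Omega\le C$ on $B(\sqrt N)$, the second bound of Lemma 5.1 concludes the proof. □

### 5.5. Proof of Theorem 3.1

We first undo the multiplication by $1+Z/\sqrt n$. The Cauchy–Schwarz inequality gives $|Dh|\le C\sqrt h$. By Proposition 5.1, this multiplication therefore changes $D\widehat h(z)$ by $o_P(s(z))$, uniformly on $B(\sqrt N)$.

Fix $\eta\in(0,1/4)$. Take functions $\psi_1,\psi_2$ with values in $[0,1]$ such that

- $\psi_1=1$ on $B(1-2\eta)$ and $\psi_1=0$ outside $B(1-\eta)$;
- $\psi_2=1$ on $B(1+\eta)$ and $\psi_2=0$ outside $B(1+2\eta)$.

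By Lemma 5.3(b),

$$Du_0=DK_{\psi_1}*\xi_0+DK_{\psi_2-\psi_1}*u_0,$$

up to an error $N^{-\infty}R^2\nu^{-1/2}$. By (10), the first term is a centred Gaussian variable with variance $\{1+O(\eta)+o(1)\}s(z)^2$. By Lemma 5.3(c) and (10), the second has variance at most $\{C\eta+o(1)\}s(z)^2$. Centre both sides, apply Proposition 5.2, and let $n\to\infty$ and then $\eta\to0$. For the original estimator we obtain

$$\frac{D\widehat h(z)-Dh(z)-Db(z)}{s(z)}\Rightarrow\mathcal N(0,1)\qquad\text{uniformly in }z\in B(\sqrt N). \tag{14}$$

We put $b_n(y)=\sigma^{-\ell}Db(0)$.

For the expansion, take $z=0$ and $F(x)=\chi(x)\,(DK_{\psi_1})(-x)$. Since $K_{\psi_1}$ decays rapidly, (6) gives

$$(DK_{\psi_1}*\xi_0)(0)=\xi(F)+o_P(s(0))=(P^\circ-h)(F)+o_P(s(0)).$$

The second equality holds because $P^\circ(F)=O_P(1)$. Let $S_N=N^{d/2}S(\sqrt N\,\cdot)$. By Parseval's formula, $\|F-(DS_N)(-\,\cdot)\|_2^2\le C\eta N^{d/2+\ell}$. We have $h\le C$ and $h(0)\ge c$. So replacing $F$ by $(DS_N)(-\,\cdot)$ changes $(P^\circ-h)(F)$ by a centred variable of variance at most $C\eta\,s(0)^2$. This replacement gives the centred kernel estimator, and the expansion follows on letting $\eta\to0$. □

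### 5.6. The shift

For $z\in[-T/2,T/2]^d$ let $\gamma(z)=\min\{\sigma,\log N/(1+|z|)\}$, and extend $\gamma$ periodically.

**Proposition 5.3.** *Under* (2) *and* (3),

$$\nu\|b\|^2\le C\log^2N\,\Big(N^{d/2-1}\int_{\mathbb T}\gamma^2+\frac{\sigma M}N\Big)+o(1).$$

*Proof.* By (3), the oscillation of $\log g$ on $B(T)$ is at most $C\min(\sigma T,\log N)$. Hence

$$|\nabla g_0|\le C\gamma g_0,\qquad\|\nabla^2g_0\|\le C\sigma g_0 .$$

Since $\gamma(x)\le(1+|x-z|)\gamma(z)$ and $\log g_0$ is Lipschitz, we also have $|\nabla h_0|\le C\gamma h_0$.

Let $|\tau|\le1$. Give the index 1 to the periodic problem built from $g_1=g_0(\cdot-\tau)$ and $h_1=h_0(\cdot-\tau)$, *with the same noise* $\zeta$. White noise is stationary, so $(u_1,\Delta_1)$ has the law of $(u_0,\Delta_0)(\cdot-\tau)$. Also $|h_1/h_0-1|\le C|\tau|\gamma$.

Put $v=u_0-u_1$. Condition (8) for the two problems gives

$$(\rho_0-\rho_1)(v)\ge\int_{\mathbb T}(\Delta_0-\Delta_1)(g_0-g_1).$$

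Expanding the left side, we get $\|v\|^2\le I_1+I_2+I_3$, where $a=h_0^{-1/2}-h_1^{-1/2}$ and

$$I_1=\nu^{-1/2}\zeta(av),\qquad I_2=\int_{\mathbb T}vu_1\Big(\frac1{h_1}-\frac1{h_0}\Big),\qquad I_3=-\int_{\mathbb T}(\Delta_0-\Delta_1)(g_0-g_1).$$

*The term $I_1$.* Let $(e_j)$ be an orthonormal basis of $V_+$ for $\langle\cdot,\cdot\rangle$. By (11), $\sum_je_j^2\le CN^{d/2}h_0$, so that

$$\mathbb E\sum_j\zeta(ae_j)^2\le C|\tau|^2N^{d/2}\int_{\mathbb T}\gamma^2 .$$

The high frequencies of $v$ are controlled by Lemma 5.3(b). Therefore

$$\mathbb EI_1\le\tfrac14\mathbb E\|v\|^2+C|\tau|^2\nu^{-1}N^{d/2}\int_{\mathbb T}\gamma^2+N^{-\infty}/\nu .$$

*The term $I_2$.* We have $I_2\le C|\tau|\,\|v\|\,\|\gamma u_1\|$. The variance bound in (11) gives

$$\mathbb EI_2\le\tfrac14\mathbb E\|v\|^2+C|\tau|^2\Big(\nu^{-1}N^{d/2}\int_{\mathbb T}\gamma^2+\|b\|^2\Big).$$

*The term $I_3$.* Here the first-order terms in $\tau$ cancel in expectation. Since $\mathbb E\Delta_1=\mathbb E\Delta_0(\cdot-\tau)$,

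$$\mathbb EI_3=\int_{\mathbb T}\mathbb E\Delta_0(z)\,\{g_0(z+\tau)+g_0(z-\tau)-2g_0(z)\}\,dz\le C\sigma|\tau|^2M/\nu,$$

by $\Delta_0\ge0$ and Lemma 5.3(d).

As $\mathbb Ev=b-b(\cdot-\tau)$, Jensen's inequality now yields

$$\|b-b(\cdot-\tau)\|^2\le\frac{C|\tau|^2}\nu\Big(N^{d/2}\int_{\mathbb T}\gamma^2+\sigma M+\nu\|b\|^2\Big)+\frac{N^{-\infty}}\nu . \tag{15}$$

Average (15) over $\tau$ with density $\phi_\theta$, where $\theta=N^{-1/2}\log N$. The set $\{|\tau|>1\}$ has probability $N^{-\infty}$ and contributes $N^{-\infty}/\nu$. By convexity, $\|b-\phi_\theta*b\|^2$ is bounded by the right side of (15) with $\theta$ in place of $|\tau|$.

By Lemma 5.3(b) and $\mathbb E\xi_0=0$, we have $|b^\star(t)|\le N^{-\infty}\nu^{-1/2}$ for $|t|\le\sqrt N/2$. At the other frequencies, $\phi_\theta^\star\le N^{-\infty}$. Hence $\|\phi_\theta*b\|\le N^{-\infty}\nu^{-1/2}$. The term $C\theta^2\|b\|^2$ is absorbed in the left side, and the result follows. □

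### 5.7. Proof of Theorem 3.2

(i) If $d\le2$, then $\int_{\mathbb T}\gamma^2\le C\log^3N$. If $d\ge3$, then $\int_{\mathbb T}\gamma^2\le\sigma^2T^d$ with $\sigma\le CN^{2-d}$. In both cases Proposition 5.3 gives $\nu\|b\|^2\le CN^{1/4}$.

By Lemma 5.3(b), up to a term whose derivatives are $N^{-\infty}\nu^{-1/2}$, the frequencies of $b$ satisfy $\big||t|-\sqrt N\big|\le2\log N$. There are at most $CT^dN^{(d-1)/2}\log N$ such frequencies. The Cauchy–Schwarz inequality, Parseval's formula and $h_0\le C$ give

$$|Db(0)|^2\le CN^{\ell+(d-1)/2}\log N\,\|b\|^2+N^{-\infty}/\nu\le CN^{-1/4}\log N\ s(0)^2 .$$

Together with (14), this proves (i).

For (ii) and (iii), centre the construction at the origin, so that $\nu=n$ and $z=y$. By (14), $\pi_n\le|Db|/s+o(1)$ uniformly on $B(\sqrt N)$. By (12),

$$\int_{B(\sqrt N)}(Db/s)^2\le CN^{-d/2}\big(\nu\|b\|^2+1\big). \tag{17}$$

(ii) When $d=3$ we have $\int_{\mathbb T}\gamma^2\le CT\log^2N$. Proposition 5.3 gives $\nu\|b\|^2\le CN^{5/4}$, so (17) is $O(N^{-1/4})$. Thus $\pi_n\to0$ in measure on bounded sets, and $\pi_n\le1$.

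(iii) By Lemma 5.3(d), $\nu\|b\|^2\le CM$. After division by the volume of $B(\sqrt N)$, the bound (17) is $O(MN^{-d})=o(1)$. □

### 5.8. Proofs of Corollary 3.1 and Theorem 3.3

In the original coordinates, $m(y)=y+\sigma^2\nabla h(y)/h(y)$. Hence

$$\sigma^{-2}\,\widehat h_n(\widehat m_n-m)=(\nabla\widehat h_n-\nabla h)-(\widehat h_n-h)\nabla h/h .$$

We have $|\nabla h(y)|/h(y)\le C/\sigma=o(C_n)$. Apply Theorem 3.2(i) to $Q\equiv1$ and to all linear forms $Q$. The first limit of the corollary follows by the Cramér–Wold device. The second follows from Lemma 2.2, since derivatives of lower order have errors of smaller order.

When $d=3$ and $\sigma=1$, use (17). Every subsequence has a further subsequence along which the finitely many shifts involved are negligible at almost every $y$. The same argument applies at those points, and dominated convergence gives the statement at $Y_0$. □

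For Theorem 3.3, rescale as in Section 5.1. Let $\bar g$ be the polynomial with $\phi*\bar g=\Pi(y+\sigma\,\cdot)$, and put $g=\bar g\,\mathbf 1_{B(4N^4)}$. On this ball,

$$\bar g=p(y)+o(1),\qquad|\nabla\bar g|\le C\sigma,\qquad\|\nabla^2\bar g\|\le C\sigma^2 .$$

On $B(3N^4)$ we have

$$|p(y+\sigma\,\cdot)-\phi*g|\le L\sigma^\beta+\nu^{-\infty}\le\nu^{-1/2-c},$$

because $a(2\beta+d)>1$. Thus (2) and (3) hold. The theorem follows from (14) and the bound on $Db(0)$ in Section 5.7. □

## 6. Proof of the Lower Bound

We use the rescaled coordinates. Let $\psi$ be smooth and even, with values in $[0,1]$ and nonempty compact support in $\{0<|t|<1\}$. Put

$$F=\sqrt{h(0)/\nu}\ \,\frac{DK_\psi}{\|DK_\psi\|_2},$$

and define $a$ by $a^\star=e^{|t|^2/2}F^\star$. Then $\phi*a=F$ and $\int a=0$.

The support of $a^\star$ lies in $B((1-c)\sqrt N)$. So, for all fixed $j$ and $\alpha$, we have $(1+|z|)^j|\partial^\alpha a(z)|\le\nu^{-c'}$ for some $c'>0$. Since $1/\sigma\le L$, for each fixed $\theta\in\mathbb R$ and large $n$, the function $g+\theta a$ corresponds to an element of $\mathcal U_\epsilon$.

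The likelihood ratio of one observation is $1+\theta F/h$. Moreover,

$$\sup|F/h|\to0,\qquad\nu\int F^2/h\to1 .$$

The second limit holds because $F$ is a Schwartz function at scale $N^{-1/2}$, while $h$ is Lipschitz and $1/h$ grows polynomially. These experiments are therefore locally asymptotically normal with information one.

The parameter is $Dh(0)+\theta\,DF(0)$, and

$$\frac{|DF(0)|}{s(0)}=\frac{\int Q^2\psi}{\big(\int Q^2\psi^2\big)^{1/2}\big(\int_{B(1)}Q^2\big)^{1/2}}=:\varkappa .$$

Also $s'(0)/s(0)\to1$ along this family. The Hájek–Le Cam minimax theorem [19, Theorem 3.11.5] bounds the limit inferior from below by $\mathbb EW(\varkappa\,\mathcal N(0,1))$. Letting $\psi$ tend to $\mathbf 1_{B(1)}$ gives $\varkappa\to1$, which proves the lower bound.

Every sequence in $\mathcal U_\epsilon$ satisfies [G1] and [G2] with a fixed constant. Theorem 3.2(i) applies along such a sequence, and this gives the last assertion. □

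## 7. Proofs of Technical Lemmas

*Proof of Lemma* 5.1. Let $\Lambda=N^{1/2+\delta}$, and let $k_0$ be a Schwartz function with $k_0^\star=1$ on $B(1)$. Put

$$k(z)=\Lambda^dk_0(\Lambda z)e^{-|z|^2/2}.$$

Then $k^\star=k_0^\star(\cdot/\Lambda)*\phi$ is bounded, and differs from one by $\nu^{-\infty}$ on $B(\Lambda/2)$. Fourier inversion shows that $\partial^\alpha(\phi-k*\phi)$ is uniformly $\nu^{-\infty}$. This function is also bounded by $Le^{-|z|^2/5}$, and hence by $\nu^{-\infty}e^{-|z|^2/10}$. Since $\Omega(x+z)\le e^{\lambda|z|}\Omega(x)$, we deduce that

$$|\partial^\alpha U-(\partial^\alpha k)*U|\le\nu^{-\infty}/\Omega .$$

Let $\omega=\Omega/q$. The ratio $\omega(x+z)/\omega(x)$ is at most $C$ when $|z|\le N^{-1/2}$, and at most $Le^{|z|}$ for all $z$. Furthermore,

$$\int|\partial^\alpha k|\le C\Lambda^{|\alpha|},\qquad\int_{|z|>N^{-1/2}}|\partial^\alpha k(z)|e^{|z|}dz\le N^{-\infty},\qquad\int\Omega^{-1}\le L .$$

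Minkowski's inequality therefore gives

$$\|\partial^\alpha U\|_{\mathbb L_2(\omega)}\le C\Lambda^{|\alpha|}\mathcal E+\nu^{-\infty}. \tag{18}$$

The Sobolev embedding on unit balls yields the pointwise bound on $U$.

Writing $\mu=\Omega\cdot(\mu/\Omega)$ and using (1), we get the exact identity

$$v(z)=e^{\lambda^2/2}\sum_ee^{\lambda e\cdot z}\,U(z+\lambda e).$$

It gives the pointwise bound on $v$. By (18),

$$\|U(\cdot+\lambda e)-U\|_{\mathbb L_2(\omega)}\le C\lambda\Lambda\,\mathcal E+\nu^{-\infty}\le CN^{-\delta}\mathcal E+\nu^{-\infty}.$$

As $\mathcal E\le\nu^C$, it follows that $\int vU/q\ge(1-CN^{-\delta})\mathcal E^2-\nu^{-\infty}$. □

*Proof of Lemma* 5.2. Since $r>d/2+1$, the map $z\mapsto\delta_z$ is bounded and Lipschitz with values in $H^{-r}$. Hence, for every set $E$,

$$\mathbb E\,\|\mathbf 1_E(P^\circ-p)\|_{H^{-r}}^2\le C\nu^{-1}\int_Ep .$$

Markov's inequality and (2) give the bound on $P(B(3N^4))$, as well as (5).

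For (6) we use Yurinskii's coupling [15, Chapter 10, Theorem 10]. Let $\Sigma$ be a sum of independent centred vectors of $\mathbb R^k$, and let $\beta$ be the sum of the third moments of their norms. For each $t>0$ there is a centred Gaussian vector $\Sigma'$, with the same covariance as $\Sigma$, such that

$$\mathbb P(|\Sigma-\Sigma'|>3t)\le C\epsilon_0\,(1+|\log\epsilon_0|/k),\qquad\epsilon_0=\beta k/t^3 .$$

Partition $B(T/8)$ into $k\le\nu^{1/10}$ cells $E_j$ of diameter at most $\nu^{-c}$, and put $p_j=\int_{E_j}p$. Take $\Sigma_j=\sqrt\nu\,(P^\circ(E_j)-p_j)$. Then $\beta\le L\nu^{-1/2}$. With $t=\nu^{-1/10}$, the probability above tends to zero.

The covariance of $\Sigma'$ is $\operatorname{diag}(p_j)-(\nu/n)(p_ip_j)_{i,j}$. Take $\Sigma'$ independent of $Z$. The variables $\Sigma_j'+Z\sqrt{\nu/n}\,p_j$ are then independent $\mathcal N(0,p_j)$. They can be written as $\zeta(\sqrt p\,\mathbf 1_{E_j})$ for a white noise $\zeta$ on $\mathbb T$.

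We compare $\sqrt\nu\,\xi$ and $\sqrt\nu\,\xi_0$ on $B(T/8)$, in the norm of $H^{-r}$. By (2), the first may be replaced by $\sqrt\nu\,(P^\circ-p)+Z\sqrt{\nu/n}\,p$, and the second by $\sqrt p\,\zeta$, at a cost $O_P(\nu^{-c})$. Next move the mass of each cell to one point of that cell. By the Lipschitz property and a variance computation, this costs $O_P(L\nu^{-c})$ for each of the two. What remains is at most $C\sqrt k\,|\Sigma-\Sigma'|=O_P(\nu^{-1/20})$. This proves (6). □
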